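\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Wasserstein GANs with Gradient Penalty\\ Lose Continuity in Dimension Seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein GANs were introduced because the Jensen--Shannon divergence stays bounded away from zero as one low dimensional distribution approaches another. We show that the loss of Wasserstein GANs with Gradient Penalty (WGAN-GP) has the same defect, and we find the intrinsic dimension at which it sets in. Let the data lie on a generic compact manifold of dimension $k$ and large codimension. If $k\le 6$, the loss tends to zero whenever the generator converges smoothly to the data. If $k\ge 7$, the loss has a floor: one positive constant bounds it from below for every generator of latent dimension at most $k$ in general position, however accurate that generator is. For large $k$ the latent dimension may be exponential in $k$. No sampling is involved, and the result holds for every penalty weight and for both the one-sided and the two-sided penalty. On explicit tori the loss of an almost perfect generator is essentially the cost of the independent coupling, and exceeds the loss of a generator that always outputs the mean. The floor comes from a uniform estimate on how many tangent planes of a manifold can pass near a given plane. Its sharpness comes from a congested traffic plan whose speed is the error of the trapezoid rule.
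\end{abstract}

\section{Introduction}
\label{sec:intro}

Wasserstein GANs \cite{acb} were designed for data of low intrinsic dimension. Arjovsky and Bottou \cite{ab} had shown that if the generated distribution $\mu$ and the data distribution $\nu$ live on low dimensional manifolds in general position, then their Jensen--Shannon divergence equals $\log 2$, however close the manifolds are. The Wasserstein 1 distance
\[
W_1(\mu,\nu)=\sup\Big\{\int u\,d(\mu-\nu)\ \Big|\ u \text{ is $1$-Lipschitz}\Big\}
\]
does tend to zero as $\mu$ approaches $\nu$. The first example of \cite{acb} makes the point with two parallel segments, and the first theorem of that paper is the continuity of $W_1$ in the parameters of the generator.

The standard implementation, WGAN-GP \cite{gulrajani}, replaces the Lipschitz constraint on the critic $u$ by a penalty. With the one-sided penalty and a weight $\lambda>0$, the loss is
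\begin{equation}
D_\lambda(\mu,\nu)=\sup_{u\in C^\infty(\RR^d)}\Big\{\int u\,d(\mu-\nu)-\frac{\lambda}{2}\int(|\nabla u|-1)_+^2\,d\sigma\Big\}.
\label{eq:D}
\end{equation}
Here $\sigma$ is the law of $(1-t)X+tY$, where $X\sim\mu$, $Y\sim\nu$ and $t\sim U[0,1]$ are independent. Milne and Nachman \cite{mn} proved that, when $\mu$ and $\nu$ have bounded densities, $D_\lambda$ is a congested transport cost in which $\sigma$ plays the role of a speed limit.

The assumption of densities excludes the situation for which the method was invented. In that situation $\sigma$ is singular, and the speed limit is zero almost everywhere. We ask whether the original argument for Wasserstein GANs survives: \emph{when the data lie on a manifold, does an accurate generator have a small WGAN-GP loss?} The answer depends on the dimension $k$ of the manifold. We prove the following.

\begin{enumerate}[i.]
\item For a generic manifold of dimension $k\ge7$ and large codimension, there is $c>0$ such that $D_\lambda(\mu,\nu)\ge c$ for every generator of latent dimension at most $k$ in general position. The constant does not depend on the generator. For a neural network with bounded latent variable, general position holds for almost every choice of the final affine layer.
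\item The floor persists for latent dimensions far above $k$. For example, it holds with latent dimension $128$ for generic manifolds in $\RR^{150528}$ of any dimension from $26$ to $43$. These are the ambient dimension and the estimated intrinsic dimension of ImageNet \cite{pope}.
\item Seven is the exact threshold. On every compact manifold of dimension $k\le6$, in any codimension, the loss tends to zero under $C^1$ convergence of the generator.
\item The floor need not be small. For every $\lambda$ there are seven dimensional tori on which an almost perfect generator in general position pays essentially the cost of the independent coupling, and is beaten by the point mass at the mean.
\end{enumerate}

Section \ref{sec:background} recalls what we need from congested transport and explains where the number seven comes from. The theorems are stated in Section \ref{sec:main} and compared with earlier work in Section \ref{sec:related}. Section \ref{sec:proofs} derives them from a sequence of lemmas, which are proved in Appendix \ref{sec:appendix}. Section \ref{sec:discussion} discusses consequences and limitations.

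\section{Background on congested transport}
\label{sec:background}

In congested transport \cite{cjs}, mass travels from $\mu$ to $\nu$ along a random curve, called a traffic plan, and pays a convex function of the resulting traffic intensity. In the model that \cite{mn} associates with WGAN-GP, traffic of intensity $w\sigma$ costs $\int(w+\frac{w^2}{2\lambda})\,d\sigma$. We use only the elementary half of this duality, which needs no densities.

\begin{lemma}
\label{lem:weak}
Let $Z$ have law $\sigma$, and let $w\ge0$ be a random variable on the same probability space. If $\int u\,d(\mu-\nu)\le\EE[w|\nabla u(Z)|]$ for all smooth $u$, then $D_\lambda(\mu,\nu)\le\EE[w+\frac{w^2}{2\lambda}]$.
\end{lemma}
\begin{proof}
For $r\ge 0$ we have $wr-\frac\lambda2(r-1)_+^2\le w+\frac{w^2}{2\lambda}$.
\end{proof}

Sending mass along the chords from $X$ to $Y$ corresponds to $w=|X-Y|$. Hence the cost of the independent coupling is always an upper bound:
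\begin{equation}
D_\lambda(\mu,\nu)\le\EE|X-Y|+\frac1{2\lambda}\EE|X-Y|^2.
\label{eq:independent}
\end{equation}

The following heuristic guides the paper. Traffic can move only inside the union of the chords. In high codimension distinct chords do not cross, so the interpolation parameter $t$ is a function of position, and every trip must take it from $0$ to $1$. A traveller can save distance by sliding the endpoints $x$ and $y$ of its chord while $t$ grows. Even so, its speed is at least the distance between the affine tangent planes at $x$ and $y$. For two points at distance $\ell$ on a curved manifold, this distance has order $\ell^3$. When $\mu$ is close to $\nu$, the critic $1-t$ should therefore incur a penalty of order
\[
\int_0^1\ell^{-6}\,\ell^{k-1}\,d\ell,
\]
which is finite exactly when $k\ge7$. The main difficulty is that a generator can move its tangent planes freely. A floor requires an estimate that holds for all planes at once.

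\section{Main results}
\label{sec:main}

\subsection{Definition of the setting}

All measures are compactly supported probability measures. For bounded densities, \eqref{eq:D} is the value studied in \cite{mn}. It is unchanged if the critics are restricted to any class that is dense in $C^1$ on compact sets. It is also unchanged if the penalty is replaced by the two-sided penalty $(|\nabla u|-1)^2$ (Lemma \ref{lem:twosided}), so every result below covers both versions of WGAN-GP.

\paragraph{The data.} Throughout, $M\subset\RR^d$ is a smooth compact submanifold without boundary, of dimension $k\geq 1$. The measure $\nu$ has a density with respect to the volume of $M$ that is bounded above and below by positive constants. We call $M$ \emph{$N$-free} if the partial derivatives of orders $1,\dots,N$ of its local parametrizations are linearly independent at every point; see \cite{gromov}. By Thom's jet transversality theorem \cite{gg}, the $N$-free embeddings of a compact manifold are open and dense among all smooth embeddings as soon as
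\begin{equation}
d\ge\binom{k+N}{N}+k-1.
\label{eq:ambient}
\end{equation}
This is what we mean by a generic manifold of large codimension.

\paragraph{The generators.} A set is \emph{tame} if it is a compact smooth submanifold without boundary or a compact subanalytic set \cite{bm}. The image of the cube $[0,1]^m$ under a network with ReLU, leaky ReLU or real analytic activations is tame and has dimension at most $m$, whatever the depth and width.

For $z\in\RR^d$ write $\hat z=(z,1)\in\RR^{d+1}$. For nonzero linear subspaces $L,L'$ of $\RR^{d+1}$, let
\[
\theta(L,L')=\min\{\dist(\zeta,L)\mid\zeta\in L',\ |\zeta|=1\}.
\]
This is the sine of their smallest angle, and it is symmetric in $L$ and $L'$. A set $S$ is \emph{skew to $M$} if
\begin{equation}
\inf_{x,x'\in S,\ y,y'\in M}\theta\big(\spn(\hat x,\hat x'),\spn(\hat y,\hat y')\big)>0.
\label{eq:skew}
\end{equation}
In words, no secant line of $S$ meets or is parallel to a secant line of $M$, and the same holds for limits of secant lines. This is our notion of general position. None of our bounds depends on the size of the infimum. Let $\cG_m(M)$ be the set of all probability measures supported in some tame set of dimension at most $m$ that is skew to $M$.

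\paragraph{The exponent.} For $j\ge1$, let $n_j$ be the least $n\ge1$ with $\binom{j+n-1}{j}>m+1$, and set
\begin{equation}
s(k,m,N)=\sum_{1\le j\le k,\ n_j\le N}\frac1{n_j}.
\label{eq:s}
\end{equation}

\subsection{Statement of the main results}

\begin{theorem}
\label{thm:A}
Suppose that $M$ is $N$-free and that $s=s(k,m,N)>2$. The latter condition holds when
\begin{equation}
m=k\ge7,\ N=9,\qquad\text{or}\qquad k\ge7,\ m+1<\tbinom{k-4}{2},\ N=3.
\label{eq:cases}
\end{equation}
For each $p\in[2,s)$ there is $c=c(\nu,m,N,p)>0$ such that the following hold for all $\lambda>0$.
\begin{enumerate}
\item Every $\mu\in\cG_m(M)$ satisfies
\begin{equation}
D_\lambda(\mu,\nu)\ge c\,\lambda^{-1/(p-1)}.
\label{eq:floor}
\end{equation}
\item Let $d\ge2m+2k+3$, and let $\mu_0$ be supported in a tame set of dimension at most $m$ in any $\RR^{d'}$. Then $A_\#\mu_0\in\cG_m(M)$ for Lebesgue almost every affine map $A:\RR^{d'}\to\RR^d$.
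\item Let $m\ge k$, and suppose that $M$ lies in a hyperplane with unit normal $e$. Then \eqref{eq:floor} also holds for the translate $\mu$ of $\nu$ by $\eta e$, for every $\eta\ne0$.
\end{enumerate}
\end{theorem}

Statement 3 is the parallel segments example of \cite{acb}, with the segment replaced by a curved manifold. There $W_1(\mu,\nu)=|\eta|$, whereas the WGAN-GP loss jumps at $\eta=0$, as the Jensen--Shannon divergence does.

The second case of \eqref{eq:cases} allows $m=128$ for all $k\ge21$, and for $k\le43$ condition \eqref{eq:ambient} is met once $d\ge15222$. This gives contribution ii. Taking $N=\lfloor k/4\rfloor$ and keeping the terms $j\ge k/2$ of \eqref{eq:s} shows that $s>2$ whenever $m+1<\binom{\lceil k/2\rceil+N-1}{N-1}$, a bound which is exponential in $k$.

The next theorem shows that the restriction $k\ge7$ is necessary. It makes no assumption on curvature or codimension.

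\begin{theorem}
\label{thm:B}
Let $k\le6$. There are $C,\eta_0>0$, depending only on $\nu$, with the following property. If $G\in C^1(M;\RR^d)$ and $\|G-\id\|_{C^1(M)}\le\eta$ with $0<\eta\le\eta_0$, then
\[
D_\lambda(G_\#\nu,\nu)\le\Big(1+\frac1\lambda\Big)\frac{C}{\log(1/\eta)}\qquad\text{for all }\lambda>0.
\]
\end{theorem}

\begin{corollary}
\label{cor:dichotomy}
Let $M$ be $9$-free and let $\lambda>0$. Then $D_\lambda(G_\#\nu,\nu)\to0$ as $G\to\id$ in $C^\infty(M;\RR^d)$ if and only if $k\le6$.
\end{corollary}
\begin{proof}
For $k\le6$ use Theorem \ref{thm:B}. For $k\ge7$, freeness forces $d\ge4k+3$. Theorem \ref{thm:A} with $m=k$ and $\mu_0=\nu$ then gives affine maps $G$, arbitrarily close to the identity, for which \eqref{eq:floor} holds.
\end{proof}

Our last theorem shows that the loss can be almost as large as \eqref{eq:independent} permits. Write $r(\mu)=\int\sqrt{1+|x|^2}\,d\mu(x)$.

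\begin{theorem}
\label{thm:C}
Suppose that $s(k,m,N)>2$ for some $N$, for instance that $m=k\ge7$. Let $\lambda>0$ and $\epsilon\in(0,1)$. There are $d\ge2m+2k+3$ and a $k$-torus $M$ in the unit sphere of $\RR^d$, whose normalized volume $\nu$ has mean zero, such that every $\mu\in\cG_m(M)$ satisfies
\begin{equation}
r(\mu)+\frac{1-\epsilon}{2\lambda}\,r(\mu)^2\ \le\ D_\lambda(\mu,\nu)\ \le\ r(\mu)+\frac1{2\lambda}\int(1+|x|^2)\,d\mu(x).
\label{eq:saturation}
\end{equation}
The upper bound holds for all $\mu$.
\end{theorem}

Thus every $\mu\in\cG_m(M)$ on the unit sphere has loss within $\epsilon/\lambda$ of $\sqrt2+1/\lambda$, whether or not it resembles the data. Along any sequence in $\cG_m(M)$ that converges to $\nu$ in $W_1$, the lower limit of the loss is at least $\sqrt2+(1-\epsilon)/\lambda$. By comparison, $D_\lambda(\delta_0,\nu)\le1+\frac1{2\lambda}$. Any $\mu\in\cG_m(M)$ with $D_\lambda(\mu,\nu)\le D_\lambda(\delta_0,\nu)+\epsilon$ has $r(\mu)\le1+\epsilon+\frac{\epsilon}{2\lambda}$, and so is concentrated near the mean when $\epsilon$ is small.

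\section{Related Work}
\label{sec:related}

The closest work is \cite{mn}, which identifies $D_\lambda$ for bounded densities and shows that it exceeds $W_1$. The excess obtained there is of order $W_1^2/\lambda$, so it leaves open whether the loss vanishes with $W_1$. Theorem \ref{thm:A} is modelled on the theorem of Arjovsky and Bottou \cite{ab} for the Jensen--Shannon divergence. For that divergence it suffices to separate the two supports. Here the separating function must also have a bounded penalty on chords that may be arbitrarily short, and this produces a critical dimension.

Liu, Bousquet and Chaudhuri \cite{lbc} include WGAN-GP in their class of adversarial divergences. They prove that convergence in a strict adversarial divergence implies weak convergence, and they place $W_1$ and MMD in the class for which the converse holds. Corollary \ref{cor:dichotomy} shows that for WGAN-GP the converse fails even under $C^\infty$ convergence. Petzka, Fischer and Lukovnikov \cite{petzka} pointed out that the penalty samples chords from the independent coupling rather than an optimal one, and related a variant of it to regularized transport. Discrepancies between the WGAN-GP loss and $W_1$ were observed experimentally in \cite{mallasto,stanczuk}. Stanczuk et al.\ \cite{stanczuk} also showed that $W_1$ between minibatches can favour averaged images over real ones. That effect is caused by sampling, which is absent here. Mescheder, Geiger and Nowozin \cite{mescheder} showed that WGAN-GP training with finitely many critic steps can fail to converge, which concerns the dynamics rather than the loss.

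On the geometric side, \eqref{eq:skew} is a secant version of the skewness conditions of Ghomi and Tabachnikov \cite{gt}. Norfolk \cite{norfolk} gives a third order condition under which nearby tangent planes are skew, and notes that no second order condition can prevent them from meeting. We need a quantitative statement that is uniform over all planes, tangent or not (Proposition \ref{prop:sublevel}), and we know of no earlier estimate of this kind. Its proof iterates the covering bounds of Yomdin and Comte \cite{yc} across scales, in the spirit of quantitative stratification \cite{cn}. The principle that an energy with respect to a singular measure sees only tangential derivatives is due to Bouchitt\'e, Buttazzo and Seppecher \cite{bbs}; we prove the form of it that we use.

\section{Proof of the main theorems}
\label{sec:proofs}

The lower bounds come from a critic built from the interpolation parameter, together with an integrability estimate for its slope. The upper bound comes from an explicit traffic plan.

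\subsection{Two preliminary facts}
\label{sec:prelim}

The first lemma carries out the convexification suggested in \cite{mn}, by the standard device of adding a fine corrugation.

\begin{lemma}
\label{lem:twosided}
The supremum in \eqref{eq:D} is unchanged if $(|\nabla u|-1)_+^2$ is replaced by $(|\nabla u|-1)^2$.
\end{lemma}

The second is a dimension count.

\begin{lemma}
\label{lem:generic}
Let $S_0\subset\RR^{d'}$ be tame of dimension at most $m$, and let $d\ge2m+2k+3$. For almost every affine $A:\RR^{d'}\to\RR^d$, the set $AS_0$ is tame, has dimension at most $m$, and is skew to $M$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:A}}
\label{sec:proofA}

\subsubsection{The critic}

For $y\in M$, let $\hT_yM\subset\RR^{d+1}$ be the span of $\hat y$ and $T_yM\times\{0\}$. For a nonzero linear subspace $L\subset\RR^{d+1}$, abbreviate $\theta(L,y)=\theta(L,\hT_yM)$. When $\theta(L,y)>0$, put
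\begin{equation}
\Gamma(L,y)=\max\big\{|\alpha|\ \big|\ \alpha\in L,\ \beta\in\hT_yM,\ |\alpha+\beta|=1,\ (\alpha+\beta)_{d+1}=0\big\}\le\frac1{\theta(L,y)}.
\label{eq:Gamma}
\end{equation}
Put $\Gamma(L,y)=\infty$ when $\theta(L,y)=0$. Below, $\sup_L$ always runs over nonzero subspaces of dimension at most $m+1$.

\begin{proposition}
\label{prop:critic}
Assume that $\sup_L\int\Gamma(L,y)^2\,d\nu(y)<\infty$. Let $\mu$ be supported in a tame set $S$ of dimension at most $m$, and let $F(\zeta)$ be either $|\zeta|$ or $\zeta_{d+1}$. Suppose that
\begin{equation}
u((1-t)x+ty)=(1-t)F(\hat x),\qquad x\in S,\ y\in M,\ t\in[0,1],
\label{eq:u}
\end{equation}
defines a Lipschitz function on the union of the chords. This is always so when $S$ is skew to $M$. Then for every $a>0$,
\[
D_\lambda(\mu,\nu)\ge a\int F(\hat x)\,d\mu(x)-\frac\lambda2\sup_L\int(a\Gamma(L,y)-1)_+^2\,d\nu(y).
\]
\end{proposition}

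The Lipschitz constant of $u$ blows up as $S$ approaches $M$, but it does not appear in the conclusion. The derivatives of $u$ normal to the union of the chords can be removed at an arbitrarily small cost.

\subsubsection{Tangent planes that pass near a given plane}

We start with a polynomial model. Let $\cP_n$ be the space of polynomials on $\RR^k$ of degree at most $n$, with the monomials as an orthonormal basis. For $\xi\in\RR^k$ and $(a,v)\in\RR\times\RR^k$, define $\Lambda_{\xi,a,v}\in\cP_n^*$ by
\[
\Lambda_{\xi,a,v}(f)=af(\xi)+v\cdot\nabla f(\xi).
\]
For a linear subspace $V\subset\cP_n^*$ and $\tau\ge0$, set
\[
Z_\tau(V)=\{\xi\in[0,1]^k\mid\dist(\Lambda_{\xi,a,v},V)\le\tau\text{ for some unit vector }(a,v)\}.
\]

\begin{lemma}
\label{lem:algebraic}
Let $n,j\ge1$. If the semialgebraic set $Z_0(V)$ has dimension at least $j$, then $\dim V\ge\binom{j+n-1}{j}$.
\end{lemma}

Let $c_n=\#\{1\le j\le k\mid n_j\le n\}$. The binomial coefficient is nondecreasing in $j$ and in $n$. So the lemma says that $\dim Z_0(V)\le k-c_n$ whenever $\dim V\le m+1$. This has the following stable form.

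\begin{lemma}
\label{lem:covering}
There is $K=K(k,m,N)\ge1$ such that for every integer $b\ge2$ there is $\tau>0$ with the following property. If $1\le n\le N$ and $V\subset\cP_n^*$ has dimension at most $m+1$, then $Z_\tau(V)$ meets at most $Kb^{k-c_n}$ of the $b^k$ closed grid cubes of side $1/b$.
\end{lemma}

On a small cube, an $N$-free manifold is close to the polynomial model of each degree $n\le N$, after a linear change of coordinates. Higher degrees give better covering bounds, but they distort distances more. We use the highest degree that each scale allows.

Call a smooth map $\Phi:[0,1]^k\to M$ a \emph{$B$-regular chart} if $\hPhi=(\Phi,1)$ satisfies, at every point and for all real coefficients $(h_\gamma)$,
\begin{equation}
|\partial^\gamma\hPhi|\le B\quad(|\gamma|\le N+1),\qquad\Big|\sum_{|\gamma|\le N}h_\gamma\partial^\gamma\hPhi\Big|\ge\frac{|h|}{B}.
\label{eq:regular}
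\end{equation}

\begin{proposition}
\label{prop:sublevel}
Let $\Phi$ be a $B$-regular chart and let $0<p<s(k,m,N)$. Then
\[
\sup_L\int_{[0,1]^k}\theta(L,\Phi(\xi))^{-p}\,d\xi\le C(k,m,N,B,p).
\]
In particular, the bound does not depend on $d$.
\end{proposition}

\subsubsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
We first check \eqref{eq:cases}. If $m+1<\binom{k-4}2$, then $n_j\le3$ for the seven indices $k-6\le j\le k$, so $s\ge7/3$ for $N\ge3$. This also covers $m=k\ge10$. For $m=k\in\{8,9\}$, the six largest indices have $n_j=3$ and the next has $n_j=4$, so $s\ge9/4$. For $m=k=7$ we have $n_1=9$, $n_2=4$ and $n_3=\dots=n_7=3$, so
\[
s(7,7,9)=\frac19+\frac14+\frac53=\frac{73}{36}>2.
\]

Since $M$ is compact and $N$-free, it is covered by finitely many $B$-regular charts for some $B$. As $\nu$ has a bounded density, Proposition \ref{prop:sublevel} and \eqref{eq:Gamma} give a number $I\in(0,\infty)$ with $\sup_L\int\Gamma(L,y)^p\,d\nu\le I$.

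For statement 1, apply Proposition \ref{prop:critic} with $F(\zeta)=\zeta_{d+1}$, so that $F(\hat x)=1$. Because $p\ge2$, we have $(r-1)_+^2\le r^p$ for $r\geq0$. Hence
\[
D_\lambda(\mu,\nu)\ge a-\tfrac\lambda2Ia^p\qquad\text{for all }a>0.
\]
The choice $a=(\lambda I)^{-1/(p-1)}$ gives $D_\lambda(\mu,\nu)\ge\frac12(\lambda I)^{-1/(p-1)}$.

Statement 2 is Lemma \ref{lem:generic}. For statement 3, take $S=M+\eta e$ and fix $y_0\in M$. With the same $F$, the function in \eqref{eq:u} is the restriction of the affine function $z\mapsto(z-y_0)\cdot e/\eta$. So Proposition \ref{prop:critic} applies and gives the same bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}
\label{sec:proofB}

We join $G(z)$ to $z$ by a path that stays on chords and moves very slowly for most of its duration. The scale of the path is log-uniform, as is usual in capacity estimates at a critical dimension. Constants $C$ depend only on $\nu$.

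\paragraph{The traffic plan.}
Fix $\ell_0\le1$ smaller than the injectivity radius of $M$. Put $\rho=\eta^{1/6}$ and $H=\log(1/\rho)$, and take $\eta_0$ so small that $\rho<\ell_0/4$. Draw $z\sim\nu$ and a uniform unit vector in $T_zM$. Let $\gamma$ be the unit speed geodesic of $M$ with these initial data. Independently, draw $r$ with density $1/(Hr)$ on $[\rho^2,\rho]$, and draw $R$ uniformly from $[\ell_0/2,\ell_0]$. For $t\in[0,1]$ set
\[
\ell(t)=\min\Big\{R,\frac r{\sqrt{t(1-t)}}\Big\},\qquad x(t)=\gamma(-t\ell(t)),\qquad y(t)=\gamma((1-t)\ell(t)),
\]
and
\[
\omega(t)=(1-t)G(x(t))+ty(t).
\]
The path $\omega$ is piecewise $C^1$, with $\omega(0)=G(z)$ and $\omega(1)=z$. Thus, with $\mu=G_\#\nu$,
\begin{equation}
\int u\,d(\mu-\nu)\le\int_0^1\EE\big[|\nabla u(\omega(t))|\,|\omega'(t)|\big]\,dt.
\label{eq:path}
\end{equation}

\paragraph{Its speed.}
Where $\ell(t)=R$, we have $|\omega'|\le C$. This happens only for $t$ in the set $J=\{t\in[0,1]\mid t(1-t)\le4\rho^2/\ell_0^2\}$, whose length is at most $C\rho^2$. Where $\ell(t)<R$, differentiation gives
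\[
(t\ell)'=\frac{\ell}{2(1-t)},\qquad((1-t)\ell)'=-\frac\ell{2t}.
\]
Writing $G=\id+g$, we obtain
\[
\omega'=\Big[y-x-\frac\ell2\big(\gamma'(-t\ell)+\gamma'((1-t)\ell)\big)\Big]-g(x)-\frac\ell2\,dg(x)\gamma'(-t\ell).
\]
The bracket is the error of the trapezoid rule for the integral of $\gamma'$ over an interval of length $\ell$. Since $|\gamma'''|\le C$, it is at most $C\ell^3$. The other terms are at most $C\eta$, and $\eta=\rho^6\le r^3\le\ell^3$. Hence $|\omega'|\le C\ell^3$ wherever $\ell(t)<R$.

\paragraph{Its intensity.}
Fix $t\in(0,1)$ and a continuous function $\phi\ge0$ on $M\times M$. Define
\[
A_\phi(\ell)=\int_M\int_{\{v\in T_xM,\ |v|=1\}}\phi(x,\exp_x(\ell v))\,dv\,d\mathrm{vol}(x).
\]
Given $r$ and $R$, the pair $(x(t),\gamma'(-t\ell(t)))$ is the image of $(z,\gamma'(0))$ under the geodesic flow at a fixed time. That flow preserves the Liouville measure. Therefore
\[
\EE[\phi(x(t),y(t))\mid r,R]\le CA_\phi(\ell(t)).
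\]
The variable $r/\sqrt{t(1-t)}$ is at least $\rho^2$, and its density at $\ell$ is at most $1/(H\ell)$. Using the two speed bounds, we get for almost every $t$
\[
\EE\big[\phi(x(t),y(t))\,|\omega'(t)|\big]\le\frac CH\int_{\rho^2}^{\ell_0}A_\phi(\ell)\,\ell^2\,d\ell+C\,1_J(t)\int_{\ell_0/2}^{\ell_0}A_\phi(\ell)\,d\ell.
\]
In geodesic polar coordinates of radius at most $\ell_0$, the volume element is comparable to $\ell^{k-1}d\ell\,dv$. Since the density of $\nu$ is bounded below, the right side is at most $\iint\phi\,w\,d\nu\,d\nu$, where
\[
w(t,x,y)=\frac CH\,\ell^{3-k}\,1_{[\rho^2,\ell_0]}(\ell)+C\,1_J(t),\qquad\ell=\dist\nolimits_M(x,y).
\]

\paragraph{Its cost.}
Take $\phi(x,y)=|\nabla u((1-t)G(x)+ty)|$. By \eqref{eq:path}, Lemma \ref{lem:weak} applies on the space $[0,1]\times M\times M$ with the measure $dt\otimes\nu\otimes\nu$. On this space, because $k\le6$,
\[
\EE w\le\frac CH\int_0^{\ell_0}\ell^2\,d\ell+C\rho^2\le\frac CH,\qquad
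\EE w^2\le\frac C{H^2}\int_{\rho^2}^{\ell_0}\ell^{5-k}\,d\ell+C\rho^2\le\frac CH.
\]
Since $H=\frac16\log(1/\eta)$, Theorem \ref{thm:B} follows. \qed

\subsection{Proof of Theorem \ref{thm:C}}
\label{sec:proofC}

For an integer $q\ge2$, identify $\mathbb C^{q^k}$ with $\RR^d$, $d=2q^k$, and set
\[
\Phi_q(\xi)=q^{-k/2}\big(e^{i\,j\cdot\xi/q}\big)_{j\in\{1,\dots,q\}^k},\qquad\xi\in\RR^k/(2\pi q\mathbb Z)^k.
\]
Ratios of coordinates recover each $e^{i\xi_l/q}$, so $\Phi_q$ embeds the torus in the unit sphere. Call the image $M_q$. The induced metric is translation invariant, so the normalized volume $\nu_q$ is the image of the uniform measure. It has mean zero.

\begin{lemma}
\label{lem:torus}
If $s(k,m,N)>2$ for some $N$, then
\[
\kappa_q:=\sup_L\int(\Gamma(L,y)^2-1)_+\,d\nu_q(y)\longrightarrow0\qquad\text{as }q\to\infty.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Choose $q$ with $(1+\lambda)^2\kappa_q\le\epsilon$ and $2q^k\ge2m+2k+3$. Let $M=M_q$ and $\nu=\nu_q$. We have $\int|x-y|^2\,d\nu(y)=1+|x|^2$, so the upper bound follows from \eqref{eq:independent} and Jensen's inequality.

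For $a\ge1$ and $\Gamma\geq 0$ we have $(a\Gamma-1)_+^2\le(a-1)^2+a^2(\Gamma^2-1)_+$. Write $r=r(\mu)\ge1$, and apply Proposition \ref{prop:critic} with $F(\zeta)=|\zeta|$ and $a=1+r/\lambda$. This gives
\[
D_\lambda(\mu,\nu)\ge ar-\frac\lambda2(a-1)^2-\frac\lambda2a^2\kappa_q
=r+\frac{r^2}{2\lambda}-\frac{(\lambda+r)^2}{2\lambda}\kappa_q.
\]
Since $\lambda+r\le(1+\lambda)r$, the lower bound in \eqref{eq:saturation} follows.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

\subsection{Discussion}

The case made in \cite{ab,acb} for abandoning the Jensen--Shannon divergence assumes an unrestricted discriminator and low dimensional supports. Under these same assumptions, the gradient penalty does not restore continuity once the data have dimension seven and are generically curved. Nor does it keep the critic approximately Lipschitz. In the setting of Theorem \ref{thm:A}, a critic that attains half of the floor has $\int u\,d(\mu-\nu)\ge\frac c2\lambda^{-1/(p-1)}$. Its Lipschitz constant is therefore at least $\frac c2\lambda^{-1/(p-1)}/W_1(\mu,\nu)$, which diverges as the generator improves. Raising the penalty weight helps slowly: a loss below $\delta$ requires $\lambda\ge(c/\delta)^{p-1}$.

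The effect is also visible for densities. On measures supported in a fixed ball, $D_\lambda$ is a supremum of weakly continuous functions, so it is lower semicontinuous. Convolving a pair from Theorem \ref{thm:A} with a sufficiently narrow mollifier therefore preserves half of the floor, and the resulting value is the congested transport cost of \cite{mn}. That paper suggested that congestion should discourage collapse to the mean, because all mass would have to converge to one point. Theorem \ref{thm:C} shows that congestion need not have this effect, even without minibatches. The measure $\sigma$ concentrates at the same point as the traffic, so the congestion there stays bounded.

Our results have definite limits. They concern the value of the loss, and make no claim about training trajectories. The floor requires curvature and large codimension, and we have not tried to minimize $d$ or $N$. Finally, the critics we construct vary on very fine scales, which a network of moderate size may not reach. Within our model, then, a trained critic that reports a small loss does so because of its limited capacity or incomplete optimization. This agrees with the view of \cite{stanczuk} that the success of WGAN-GP is not explained by its ideal loss.

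\subsection{Conclusion}

For generic data manifolds of large codimension, the WGAN-GP loss is continuous at the data along smooth generators exactly when the intrinsic dimension is at most six. From dimension seven on, all generators in general position, up to an explicit latent dimension, lie above a common positive floor. On suitable manifolds the congested transport computed by WGAN-GP is then hardly cheaper than matching real and generated samples at random.

\appendix
\section{Proofs}
\label{sec:appendix}

We use the following standard facts.
\begin{enumerate}[(F1)]
\item A compact subanalytic set is a finite disjoint union of smooth submanifolds. Taking closures of bounded subanalytic sets, or their bounded images under semialgebraic maps, preserves subanalyticity and does not raise dimension \cite{bm,vdd}.
\item A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map splits into finitely many $C^2$ submanifolds on each of which the map is $C^2$ \cite[Chapters 6 and 7]{vdd}.
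\item A semialgebraic subset of $[0,1]^k$ of dimension at most $j$ can be covered by $Kb^j$ balls of radius $1/b$, for every $b\geq1$. Here $K$ depends only on $k$ and on the number and degrees of the defining polynomials \cite[Chapter 5]{yc}.
\end{enumerate}

\subsection{Proofs of results from Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:twosided}]
The two-sided penalty is the larger one, so only one inequality needs proof. Fix a smooth $u$ and $\epsilon>0$, and let $U=\{|\nabla u|<1\}$. On $U$, the equation $|\nabla u+\alpha e_1|=1$ has two smooth roots $\alpha_-<0<\alpha_+$. Put $\vartheta=-\alpha_-/(\alpha_+-\alpha_-)\in(0,1)$.

For $z\in U$, take the $1$-periodic function equal to $\alpha_+(z)$ on $[0,\vartheta(z))$ and to $\alpha_-(z)$ on $[\vartheta(z),1)$. Convolve it with a mollifier supported in $[-\epsilon,\epsilon]$, and call the result $\varphi(z,\cdot)$. Then $\varphi$ is jointly smooth, takes values in $[\alpha_-,\alpha_+]$, and has mean zero in its second variable. In each period it equals $\alpha_-$ or $\alpha_+$ outside a set of length at most $4\epsilon$. The primitive $\Psi(z,r)=\int_0^r\varphi(z,r')\,dr'$ is smooth and periodic in $r$.

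Choose $\chi\in C_c^\infty(U;[0,1])$ with $\sigma(U\cap\{\chi<1\})\le\epsilon$. For $c\in[0,1]$ set
\[
u_{n,c}(z)=u(z)+n^{-1}\chi(z)\Psi(z,nz_1+c).
\]
Uniformly in $z$ and $c$, we have $u_{n,c}=u+O(1/n)$ and $\nabla u_{n,c}=\nabla u+\chi\varphi e_1+O(1/n)$. Outside $U$, the gradient is unchanged and the two penalties agree. On $U$, the vector $\nabla u+\chi\varphi e_1$ has norm at most $1$, with equality when $\chi=1$ and $\varphi=\alpha_\pm$. Hence
\[
\int_0^1\!\int(|\nabla u_{n,c}|-1)^2\,d\sigma\,dc\le\int(|\nabla u|-1)_+^2\,d\sigma+5\epsilon+O(1/n).
\]
Pick a value of $c$ that does no worse than the average. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
If $S_0$ is a single point, add a second one. For a tame set $S$, let $\Sigma(S)$ be the closure of
\[
\Big\{\Big(x,\frac{x'-x}{|x'-x|}\Big)\ \Big|\ x,x'\in S,\ x\ne x'\Big\}.
\]
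This compact set is covered by countably many smooth images of manifolds of dimension at most $2\dim S$. For subanalytic $S$ this follows from (F1). For a submanifold, taking the closure adds exactly the unit tangent vectors.

Write $Ax=Wx+b$. Call $A$ bad if the vectors $Ax-y$, $We$ and $f$ are linearly dependent for some $(x,e)\in\Sigma(S_0)$ and $(y,f)\in\Sigma(M)$. For fixed $(x,e,y,f)$, the affine map $A\mapsto(Ax-y,We)$ is onto $\RR^d\times\RR^d$. Dependence means that the projections of these two vectors to $f^\perp$ form a $(d-1)\times2$ matrix of rank at most one. Such matrices make up two submanifolds of codimension at least $d-2$. The parameters $(x,e,y,f)$ range over countably many manifolds of dimension at most $2m+2k<d-2$. So the bad maps are covered by projections of countably many manifolds of smaller dimension than the space of affine maps. They form a null set.

Suppose that $A$ is not bad. Then $(Ax,1)$, $(We,0)$, $(y,1)$ and $(f,0)$ are always independent. By compactness, the angle between the span of the first two and the span of the last two is bounded below. This is \eqref{eq:skew} for $AS_0$. If $S_0$ is subanalytic, then $AS_0$ is tame of dimension at most $m$ by (F1). If $S_0$ is a submanifold, then $We\ne0$ for all its secant and tangent directions $e$, so $A$ embeds it.
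\end{proof}

\subsection{Proofs of results from Section \ref{sec:proofA}}

\begin{proof}[Proof of Proposition \ref{prop:critic}]
Both choices of $F$ are $1$-Lipschitz, positively homogeneous, and smooth away from $0$. In particular, the right side of \eqref{eq:u} equals $F((1-t)\hat x)$.

\emph{Step 1: skew sets.} Suppose that the infimum in \eqref{eq:skew} is $\kappa>0$. Let $z=(1-t)x+ty$ and $z'=(1-t')x'+t'y'$. Then $\hat z-\hat z'=\alpha+\beta$, where
\[
\alpha=(1-t)\hat x-(1-t')\hat x',\qquad\beta=t\hat y-t'\hat y'.
\]
Hence $|\alpha|\le|z-z'|/\kappa$. So $u$ is well defined and Lipschitz, as claimed.

From now on we use only the hypothesis on $u$. Extend $u$ to a Lipschitz function on $\RR^d$, with constant $K_0$.

\emph{Step 2: tangential slopes.} Split $S$ into finitely many disjoint smooth submanifolds. For $x\in S$, let $L_x$ be the span of $\hat x$ and of the tangent space at $x$ of the piece containing $x$. Then $\dim L_x\le m+1$. Write $\Gamma(x,y)=\Gamma(L_x,y)$, and let
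\[
O=\{(x,y,t)\in S\times M\times(0,1)\mid\theta(L_x,y)>0\}.
\]
We regard $O$ as a disjoint union of manifolds, one for each piece of $S$. The function $\Gamma$ is continuous on each of them. Our integrability assumption implies that $O$ has full measure for $\mu\otimes\nu\otimes dt$.

Let $\pi(x,y,t)=(1-t)x+ty$. For a tangent vector $(\dot x,\dot y,\dot t)$, we have $(d\pi(\dot x,\dot y,\dot t),0)=\alpha+\beta$ with
\[
\alpha=(1-t)(\dot x,0)-\dot t\,\hat x\in L_x,\qquad\beta=t(\dot y,0)+\dot t\,\hat y\in\hT_yM.
\]
On $O$, the equation $\alpha+\beta=0$ forces $\alpha=\beta=0$, and hence $(\dot x,\dot y,\dot t)=0$. So $\pi$ is an immersion on $O$. The derivative of $u\circ\pi=F((1-t)\hat x)$ is $dF(\alpha)$, and by \eqref{eq:Gamma},
\[
|dF(\alpha)|\le|\alpha|\le\Gamma(x,y)\,|\alpha+\beta|.
\]

Fix $\epsilon\in(0,1)$. Cover $O$ by countably many open sets $O_i$ on which $\pi$ is an embedding and $\Gamma$ oscillates by at most $\epsilon$. Put $\Sigma_i=\pi(O_i)$ and $g_i=\sup_{O_i}\Gamma$. The restriction of $u$ to the submanifold $\Sigma_i$ is smooth, with gradient at most $\min(g_i,K_0)$. The Borel sets $\Sigma_i$ together carry $\sigma$.

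These sets may overlap. Assign each $z\in\bigcup_i\Sigma_i$ to the first index $i$ with $z\in\Sigma_i$ and $g_i\le\inf\{g_l\mid z\in\Sigma_l\}+\epsilon$. This gives disjoint Borel sets $B_i\subset\Sigma_i$ such that
\begin{equation}
g_i\le\Gamma(x,y)+2\epsilon\qquad\text{whenever }(x,y,t)\in O\text{ and }\pi(x,y,t)\in B_i.
\label{eq:assign}
\end{equation}
By inner regularity, there are finitely many compact sets $E_i\subset B_i$ whose union has $\sigma$-measure at least $1-\epsilon$.

\emph{Step 3: removing the normal derivatives.} Let $v_i$ be the composition of $u|_{\Sigma_i}$ with the normal projection from a tubular neighbourhood of $\Sigma_i$. On $E_i$ we have $v_i=u$ and $|\nabla v_i|\le\min(g_i,K_0)$. Choose disjoint open sets $U_i\supset E_i$ on which $v_i$ is smooth and $|\nabla v_i|\le K_0+1$. Choose $\chi_i\in C_c^\infty(U_i;[0,1])$ equal to $1$ near $E_i$.

For $h>0$, let $u_h$ be smooth with $|u_h-u|\le h$ and $|\nabla u_h|\le K_0$. Let $\psi_h:\RR\to\RR$ be smooth, with $\psi_h(r)=r$ for $|r|\le2h$, $|\psi_h|\le3h$ and $|\psi_h'|\le1$. Define the smooth function
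\[
\tilde u=u_h+\sum_i\chi_i\,\psi_h(v_i-u_h).
\]
On $E_i$ we have $|v_i-u_h|\le h$, so $\tilde u=v_i$ in a neighbourhood of $E_i$. Thus $|\nabla\tilde u|\le g_i$ on $E_i$. Everywhere, $|\tilde u-u|\le4h$, and for small $h$,
\[
|\nabla\tilde u|\le K_0+(2K_0+1)+3h\max_i\|\nabla\chi_i\|_\infty\le3K_0+2.
\]

Now use $a\tilde u$ as a critic. Since $u(x)=F(\hat x)$ on $S$ and $u=0$ on $M$, \eqref{eq:assign} gives
\[
D_\lambda(\mu,\nu)\ge a\int F(\hat x)\,d\mu-8ah-\frac\lambda2\iint(a\Gamma+2a\epsilon-1)_+^2\,d\nu\,d\mu-\frac\lambda2a^2(3K_0+2)^2\epsilon.
\]
Let $h\to0$, and then let $\epsilon\to0$ using dominated convergence. Finally, bound the inner integral by its supremum over $L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:algebraic}]
By (F2), there are a $j$-dimensional $C^2$ submanifold $W\subset Z_0(V)$ and a $C^2$ unit vector field $(a,v)$ on $W$ such that $\Lambda_{\xi,a(\xi),v(\xi)}\in V$ for all $\xi\in W$. If $v$ is not identically zero, choose $\xi_0\in W$ with $v(\xi_0)\ne0$. Otherwise choose any $\xi_0\in W$.

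Take a linear map $\Pi:\RR^k\to\RR^j$ that is injective on $T_{\xi_0}W$ and, if $v(\xi_0)\neq0$, satisfies $\Pi v(\xi_0)\ne0$. A generic linear map has both properties. After shrinking $W$, the map $\Pi$ is a diffeomorphism from $W$ onto an open set $U\subset\RR^j$. We regard $a$ and $\Pi v$ as functions on $U$.

Let $\mathcal N$ be the space of polynomials $f$ on $\RR^j$, of degree at most $n$, such that $f\circ\Pi$ is annihilated by $V$. Then $\dim\mathcal N\ge\binom{j+n}j-\dim V$. Every $f\in\mathcal N$ solves
\begin{equation}
af+\Pi v\cdot\nabla f=0\qquad\text{on }U.
\label{eq:transport}
\end{equation}
If $v\equiv0$, then $|a|=1$ and $\mathcal N=\{0\}$. Otherwise, let $P$ be a hyperplane through $\Pi\xi_0$ that is transverse to $\Pi v(\xi_0)$. Equation \eqref{eq:transport} is a homogeneous linear ODE along each integral curve of $\Pi v$. The integral curves through $P$ fill a neighbourhood of $\Pi\xi_0$. So any $f\in\mathcal N$ that vanishes on $P$ vanishes on an open set, and is zero. Restriction to $P$ is therefore injective on $\mathcal N$.

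In both cases $\dim\mathcal N\le\binom{j+n-1}{j-1}$. Hence
\[
\dim V\ge\binom{j+n}j-\binom{j+n-1}{j-1}=\binom{j+n-1}j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:covering}]
By quantifier elimination, the number and degrees of the polynomials defining $Z_0(V)$ are bounded in terms of $k$, $m$ and $N$. A ball of radius $1/b$ meets a bounded number of grid cubes. So Lemma \ref{lem:algebraic} and (F3) give a constant $K$ such that $Z_0(V)$ meets at most $Kb^{k-c_n}$ closed grid cubes, for all $b$, $n$ and $V$ as in the statement.

Fix $b$ and suppose that no $\tau$ works. After passing to subsequences, we find a fixed $n$, numbers $\tau_i\to0$, and subspaces $V_i\to V$ of a fixed dimension at most $m+1$, together with a fixed family of more than $Kb^{k-c_n}$ closed grid cubes, each of which meets every $Z_{\tau_i}(V_i)$. The cubes and the unit sphere of vectors $(a,v)$ are compact. Hence each of these cubes meets $Z_0(V)$, which is a contradiction.
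\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sublevel}]
Fix $L$ and $\epsilon\in(0,1)$, and set
\[
E=\{\xi\in[0,1]^k\mid\theta(L,\Phi(\xi))\le\epsilon\}.
\]
Fix $p'\in(p,s)$. By the layer cake formula, it suffices to prove $|E|\le C\epsilon^{p'}$ with $C=C(k,m,N,B,p')$.

\emph{Step 1: rescaling.} Consider a cube $\xi_0+R[0,1]^k\subset[0,1]^k$ and a degree $1\le n\le N$. We claim that there is a subspace $V\subset\cP_n^*$ of dimension at most $m+1$ such that
\begin{equation}
\{\xi\in[0,1]^k\mid\xi_0+R\xi\in E\}\subset Z_{C_1(R+\epsilon R^{-n})}(V).
\label{eq:rescale}
\end{equation}
Here $C_1$, like all constants in this step, depends only on $k$, $N$ and $B$.

By \eqref{eq:regular}, there are vectors $e_\gamma\in\RR^{d+1}$, $|\gamma|\le N$, with $|e_\gamma|\le C$ and $e_\gamma\cdot\partial^{\gamma'}\hPhi(\xi_0)=\gamma!\,\delta_{\gamma\gamma'}$ for all $|\gamma'|\le N$. By Taylor's theorem, the functions
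\[
f_\gamma(\xi)=R^{-|\gamma|}\,e_\gamma\cdot\hPhi(\xi_0+R\xi)
\]
satisfy $\|f_\gamma-\xi^\gamma\|_{C^1([0,1]^k)}\le CR^{N+1-|\gamma|}\le CR$. Define a linear map $\mathcal A:\RR^{d+1}\to\cP_n^*$ by its action on monomials,
\[
(\mathcal A\zeta)(\xi^\gamma)=R^{-|\gamma|}\,e_\gamma\cdot\zeta,\qquad|\gamma|\le n.
\]
Then $\|\mathcal A\|\le CR^{-n}$. Put $V=\mathcal AL$.

Suppose that $\xi\in[0,1]^k$ and $\xi_0+R\xi\in E$. Some unit vector $\zeta\in\hT_{\Phi(\xi_0+R\xi)}M$ has $\dist(\zeta,L)\le\epsilon$. Write
\[
\zeta=a\,\hPhi(\xi_0+R\xi)+R\,d\hPhi(\xi_0+R\xi)v.
\]
Since $|\zeta|=1$ and $R\le1$, we have $|(a,v)|\ge1/C$. The value of $\mathcal A\zeta$ on the monomial with exponent $\gamma$ is $af_\gamma(\xi)+v\cdot\nabla f_\gamma(\xi)$. Hence $|\mathcal A\zeta-\Lambda_{\xi,a,v}|\le CR|(a,v)|$, and so
\[
\dist(\Lambda_{\xi,a,v},V)\le CR|(a,v)|+C\epsilon R^{-n}.
\]
Dividing by $|(a,v)|$ proves \eqref{eq:rescale}.

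\emph{Step 2: iteration.} Let $K$ be as in Lemma \ref{lem:covering}. Choose $b$ with $\log K/\log b\le s-p'$, and let $\tau$ be the corresponding number from that lemma. Choose an integer $i_0\geq0$ with $C_1b^{-i_0}\le\tau/2$. Write $\epsilon=b^{-T}$.

Let $\mathcal V_i$ be the total volume of the closed grid cubes of side $b^{-i}$ that meet $E$. Then $|E|\le\mathcal V_{i+1}\le\mathcal V_i\le1$. If $i_0\le i\le T/n-i_0$, then $R=b^{-i}$ satisfies $C_1(R+\epsilon R^{-n})\le\tau$. Applying \eqref{eq:rescale} and Lemma \ref{lem:covering} in each cube of side $R$ gives
\begin{equation}
\mathcal V_{i+1}\le Kb^{-c_n}\,\mathcal V_i\qquad\text{for }1\leq n\leq N,\quad i_0\le i\le T/n-i_0.
\label{eq:step}
\end{equation}

We use degree $N$ for the integers $i\in[0,T/N)$, and degree $n<N$ for the integers $i\in[T/(n+1),T/n)$. In each of these $N$ intervals, the number of indices to which \eqref{eq:step} applies is at least the length of the interval minus $2i_0+2$. For the remaining indices we use $\mathcal V_{i+1}\le\mathcal V_i$. There are at most $T+1$ steps in total. Therefore $|E|\le CK^Tb^{-s'T}$, where
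\[
s'=\frac{c_N}N+\sum_{n=1}^{N-1}c_n\Big(\frac1n-\frac1{n+1}\Big).
\]
An index $j\le k$ with $n_j\le N$ contributes $\frac1N+\sum_{n=n_j}^{N-1}(\frac1n-\frac1{n+1})=\frac1{n_j}$ to this sum, and the other indices contribute nothing. So $s'=s$, and
\[
|E|\le C\epsilon^{\,s-\log K/\log b}\le C\epsilon^{p'}.\qedhere
\]
\end{proof}

\subsection{Proof of the result from Section \ref{sec:proofC}}

\begin{proof}[Proof of Lemma \ref{lem:torus}]
Constants in this proof do not depend on $q$ or $L$.

\emph{Step 1: uniform integrability.} Every partial derivative of $\Phi_q$ has norm at most $1$. For real coefficients $(h_\gamma)_{|\gamma|\le N}$ and any $\xi$,
\begin{equation}
\Big|\sum_\gamma h_\gamma\partial^\gamma\Phi_q(\xi)\Big|^2=q^{-k}\sum_j\Big|\sum_\gamma h_\gamma(ij/q)^\gamma\Big|^2\ \longrightarrow\ \int_{[0,1]^k}\Big|\sum_\gamma h_\gamma(i\omega)^\gamma\Big|^2d\omega.
\label{eq:gram}
\end{equation}
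The limit is a positive definite quadratic form in $h$. So for large $q$, the restriction of $\Phi_q$ to any unit cube is a $B$-regular chart, with $B$ independent of $q$. Fix $p\in(2,s)$. The torus has volume $(2\pi q)^k$ and is covered by $\lceil2\pi q\rceil^k$ unit cubes. Proposition \ref{prop:sublevel} and \eqref{eq:Gamma} then give
\begin{equation}
\sup_L\int\Gamma(L,y)^p\,d\nu_q(y)\le C.
\label{eq:ui}
\end{equation}

\emph{Step 2: near orthogonality.} Let a prime denote projection to the first $d$ coordinates, so that $L'\subset\RR^d$ has dimension at most $m+1$. For $y\in M_q$, let $\varrho(y)$ be the norm of the orthogonal projection from $\spn(y,T_yM_q)$ to $L'$.

By Parseval's identity, for each unit vector $e\in\RR^d$ and each $|\gamma|\le1$, the average of $(e\cdot\partial^\gamma\Phi_q)^2$ over the torus is at most $q^{-k}$. The vectors $\partial^\gamma\Phi_q$, $|\gamma|\le1$, span $\spn(y,T_yM_q)$, and their Gram matrix is bounded below by \eqref{eq:gram}. Summing over an orthonormal basis of $L'$, we obtain
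\begin{equation}
\int\varrho^2\,d\nu_q\le Cq^{-k}.
\label{eq:spread}
\end{equation}

Let $\alpha$ and $\beta$ be as in \eqref{eq:Gamma}. Since $M_q$ lies in the unit sphere, $y$ is a unit vector orthogonal to $T_yM_q$. Hence $|\beta'|\ge|\beta_{d+1}|=|\alpha_{d+1}|$, and
\[
1=|\alpha'+\beta'|^2\ge(1-\varrho)(|\alpha'|^2+|\beta'|^2)\ge(1-\varrho)|\alpha|^2.
\]
So $(1-\varrho)\Gamma^2\le1$ wherever $\Gamma$ is finite, which by \eqref{eq:ui} is $\nu_q$-almost everywhere.

Finally, fix $\delta\in(0,1)$ and split the integral according to whether $\varrho\le\delta$. By H\"older's inequality, \eqref{eq:ui} and \eqref{eq:spread},
\[
\int(\Gamma^2-1)_+\,d\nu_q\le\frac\delta{1-\delta}+C\,\nu_q(\varrho>\delta)^{1-2/p}\le\frac\delta{1-\delta}+C\big(\delta^{-2}q^{-k}\big)^{1-2/p}.
\]
Take the supremum over $L$, let $q\to\infty$, and then let $\delta\to0$.
\end{proof}

\end{document}
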